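\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Percentile Distortion and the Size of Condorcet Winning Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{Pet26} related undominated committees to bi-criteria metric distortion for the sum of distances, through two bounds that do not match. We show that the worst-case relation becomes exact when the sum is replaced by a percentile. For $0<q<1$, let $\kappa(q)$ be the smallest size at which $q$-undominated committees always exist. In general metric spaces, and against the best single candidate, the optimal $q$-percentile distortion of deterministic committees of size $k$ is unbounded if $q<\frac1{k+1}$. Otherwise it is $5$ for $k<\kappa(q)$ and $3$ for $k\ge\kappa(q)$. Randomized committees achieve $4$ whenever $q\ge\frac1{k+1}$, which is tight at $q=\frac1{k+1}$, but they achieve $3$ only if $k\ge\kappa(q)$. For $q\ge\frac12$, the smallest support size with which a single-winner lottery can beat $5$ is also $\kappa(q)$, and the optimal distortion at this size is $5-2/\kappa(q)$. For the median, all three thresholds equal the worst-case size of a weak Condorcet winning set.
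\end{abstract}

\section{Introduction}
This note gives a metric distortion problem that is equivalent to the existence problem for undominated committees.

In metric distortion, voters and candidates are points of an unknown metric space. A voting rule sees only how each voter orders the candidates by distance, and it is judged by the worst-case ratio between the cost of its choice and that of the best candidate. Most work takes the cost to be the sum of the voters' distances. \citet{ABE18} also studied the median distance and other percentiles, which are insensitive to a few remote voters. They proved that the optimal median distortion of deterministic rules is $5$, and \citet{AP17} gave a randomized rule with median distortion at most $4$. In the bi-criteria model of \citet{BCC26}, a rule selects $k$ candidates, each voter is served by the closest of them, and the benchmark is still a single candidate. That paper considers the sum and the maximum of the distances.

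A committee is $\alpha$-undominated if no outsider is ranked above all of its members by more than an $\alpha$ fraction of the voters. For $\alpha=\frac12$ these are the Condorcet winning sets of \citet{ELS15}, in the weak version that allows ties. Six members always suffice \citep{CLR25}, and so do five \citep{SNL26}, while two do not. \citet{KK26} report a recent construction that also rules out three, which leaves only size four undecided.

\citet{Pet26} linked the two subjects. His arguments show that if the strongest outsider is preferred to a committee by an $\alpha$ fraction of the voters, then the committee's distortion for the sum lies between $1+2\alpha$ and $\frac{1+\alpha}{1-\alpha}$. He also showed that a lottery beating the deterministic bound of $3$ by a constant must have a $(1-\Omega(1))$-undominated support. Because of the gap between the two bounds, they do not let one recover the size of Condorcet winning sets from the optimal distortion, or conversely. We therefore ask: \emph{is there a distortion guarantee that is attainable with $k$ candidates exactly when $\alpha$-undominated committees of size $k$ always exist?}

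\subsection{Our Contribution}
There is such a guarantee for every $\alpha\in(0,1)$, and its objective is the $\alpha$-percentile. Let $\kappa(q)$ be the least $k$ such that every election has a $q$-undominated committee with at most $k$ members. All of the following statements concern the worst case over elections and general metrics.

First, we determine the optimal $q$-percentile distortion of deterministic committees for all $k$ and $q$, in terms of $\kappa$ (Theorem~\ref{thm:det}). It takes only the values $\infty$, $5$ and $3$. It becomes finite at the Droop quota $q=\frac1{k+1}$, and it drops from $5$ to $3$ at $k=\kappa(q)$. Thus five candidates achieve median distortion $3$, no larger constant number does better, and a rule with four candidates and median distortion $4.99$ would prove that Condorcet winning sets of size four always exist.

Second, whenever $q\ge\frac1{k+1}$, we construct a lottery over committees of size at most $k$ with distortion at most $4$, all of whose outcomes have distortion at most $5$ (Theorem~\ref{thm:rand}). This extends the bound of \citet{AP17} to every committee size, and it is optimal at the Droop quota. However, randomization does not reduce the number of seats needed for distortion $3$.

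Third, for $q\ge\frac12$ we obtain an exact counterpart of Peters' observation on supports. Single-winner lotteries on $k$ candidates beat the deterministic bound of $5$ if and only if $k\ge\kappa(q)$, and for $k=\kappa(q)$ their optimal distortion is $5-\frac2k$ (Theorem~\ref{thm:support}). For the median, support size $k$ gives distortion $4+O(1/k)$, but no fixed support size gives $4$ (Theorem~\ref{thm:large}).

These are existence results, and we make no claims about running time. We also do not improve the known bounds on $\kappa$.

\section{Model and Notation}
An instance $\mathcal I$ consists of a set $N$ of $n\ge1$ voters, a finite nonempty set $C$ of candidates, and a strict ranking $\succ_i$ of $C$ for each $i\in N$. We write $a\succeq_i b$ if $a\succ_i b$ or $a=b$. A committee is a nonempty subset of $C$. We fix $q\in(0,1)$ and put
\[
t\coloneqq\lfloor qn\rfloor+1 .
\]
This is the smallest integer exceeding $qn$, and $1\le t\le n$.

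\paragraph{Percentile Distortion.}
A pseudo-metric $d$ on $N\cup C$ is \emph{compatible} if $a\succ_i b$ implies $d(i,a)\le d(i,b)$. For a committee $W$, let $d(i,W)=\min_{w\in W}d(i,w)$, and let $\cost(W)$ be the $t$-th smallest of the $n$ numbers $d(i,W)$. For $q=\frac12$ this is the median (the upper one if $n$ is even). We identify a candidate $c$ with the committee $\{c\}$.

For a lottery $p$ over committees, $\dist_q(p)$ is the infimum of all $\lambda$ such that
\[
\mathbb E_{W\sim p}[\cost(W)]\le\lambda\cdot\cost(c)
\]
for every compatible $d$ and every $c\in C$. It is $\infty$ if no such $\lambda$ exists. We study the quantity $\sup_{\mathcal I}\inf_p\dist_q(p)$, which we denote by
\begin{itemize}
\item $D_k(q)$ when $p$ is a single committee of size at most $k$;
\item $R_k(q)$ when $p$ is any lottery over committees of size at most $k$;
\item $L_k(q)$ when $p$ is a lottery over single candidates whose support has size at most $k$.
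\end{itemize}
Clearly $R_k(q)\le D_k(q)$.

\paragraph{Undominated Committees.}
A committee $W$ is \emph{$q$-undominated} if, for every $c\notin W$, at most $qn$ voters prefer $c$ to all members of $W$. By a Condorcet winning set we mean a $\frac12$-undominated committee. As above, $\kappa(q)$ is the least $k$ such that every instance has a $q$-undominated committee of size at most $k$. We use the following known bounds; see \citet{CRW26} for the upper bounds in this form.

\begin{theorem}[\citealp{CLR25,SNL26}]\label{thm:known}
If $q<\frac2{k+1}$, then $\kappa(q)>k$. If $q\ge\frac{4.911}{k}$, then $\kappa(q)\le k$. Moreover, $\kappa(\frac12)\le5$ and $\kappa(\frac34)\le 2$.
\end{theorem}
In particular, $2\le\kappa(q)<\infty$ for all $q\in(0,1)$.

\paragraph{Claims.}
A \emph{claim} is a pair $(c,T)$ of a candidate $c$ and a set $T$ of exactly $t$ voters. Let
\[
A(c,T)\coloneqq\{a\in C\mid a\succeq_i c\text{ for some }i\in T\},
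\]
and note that $c\in A(c,T)$. A committee $W$ \emph{meets} the claim if $W\cap A(c,T)\neq\emptyset$, and \emph{misses} it otherwise. Missing the claim means that all $t$ voters of $T$ prefer $c$ to all of $W$. Hence
\begin{equation}\label{eq:claims}
W\text{ is $q$-undominated}\iff W\text{ meets every claim.}
\end{equation}
We say that $W$ \emph{ignores} $(c,T)$ if $a\succ_i w$ for all $i\in T$, $a\in A(c,T)$ and $w\in W$. A committee that ignores a claim also misses it.

\section{Main Results}

We first translate between claims and distortion. The upper bound follows the argument that \citet{ABE18} and \citet{AP17} use for the uncovered set.

\begin{lemma}\label{lem:upper}
Let $p$ be a lottery over committees, none of which ignores a claim. If $p$ meets each claim with probability at least $\beta$, then $\dist_q(p)\le5-2\beta$.
\end{lemma}
\begin{proof}
Fix a compatible $d$ and a candidate $c$. Put $r=\cost(c)$, and let $T$ be a set of $t$ voters within distance $r$ of $c$. For $a\in A(c,T)$, choose $i\in T$ with $a\succeq_i c$. Then $d(c,a)\le d(c,i)+d(i,a)\le2r$, so every voter of $T$ is within $3r$ of $a$. Thus $\cost(W)\le3r$ whenever $W$ meets $(c,T)$.

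If $W$ does not ignore $(c,T)$, then $w\succeq_j a$ for some $w\in W$, $j\in T$ and $a\in A(c,T)$. This gives $d(j,w)\le d(j,a)\le3r$ and $d(c,w)\le4r$. Every voter of $T$ is then within $5r$ of $w$, so $\cost(W)\le5r$. The expected cost is therefore at most $3r\beta+5r(1-\beta)$.
\end{proof}

For lower bounds we use two metrics. The second one modifies the $(1,3)$-metric of \citet{Pet26}, which comes from the approach of \citet{CR22}. Since a percentile can be decided by one voter of $T$, it is enough to stretch that voter's distances to $5$.

\begin{lemma}\label{lem:metrics}
Let $p$ be a lottery over committees and let $(c,T)$ be a claim.
\begin{enumerate}
\item[(a)] If all voters of $T$ rank $c$ first and $\Pr_{W\sim p}[c\notin W]>0$, then $\dist_q(p)=\infty$.
\item[(b)] Let $A(c,T)\subseteq B\subseteq C$. Suppose that some $u\in T$ ranks $c$ first and that some $v\in T$, possibly equal to $u$, ranks all of $B$ above all of $C\setminus B$. Then
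\[
\dist_q(p)\ge5-2\Pr_{W\sim p}[c\in W]-2\Pr_{W\sim p}[W\cap B\ne\emptyset].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let all distances within $T\cup\{c\}$ be $0$, and let all other pairs of distinct elements have distance $1$. This pseudo-metric is compatible, $\cost(c)=0$, and $\cost(W)=1$ whenever $c\notin W$.

For (b), give the edges of the complete bipartite graph between $N$ and $C$ the lengths
\[
\ell(i,a)=\begin{cases}
1&\text{if $i\in T$ and $a\succeq_i c$},\\
5&\text{if $i\notin T$, or if $i=v$ and $a\notin B$},\\
3&\text{otherwise}.
\end{cases}
\]
The first two cases are disjoint because $A(c,T)\subseteq B$. Let $d$ be the shortest-path metric. We check that $d(i,a)=\ell(i,a)$. Any path from $i$ to $a$ other than the direct edge has at least three edges. So it has length at least $5$, unless it consists of exactly three edges of length $1$. Such a path could only shorten an edge of length $5$. But every edge of length $5$ has an endpoint in $N\setminus T$ or in $C\setminus B$, and these vertices have no edge of length $1$. Thus $d$ extends $\ell$. It is compatible, since $\ell(i,\cdot)$ does not decrease along the ranking of $i$.

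We have $\cost(c)=1$, and $\cost(W)\ge1$ for every $W$. If $c\notin W$, only the $t-1$ voters of $T\setminus\{u\}$ can be at distance less than $3$ from $W$, so $\cost(W)\ge3$. If $W\cap B=\emptyset$, only the voters of $T\setminus\{v\}$ can be at distance less than $5$, so $\cost(W)=5$. As $c\in B$, taking expectations proves the bound.
\end{proof}

An instance need not contain the voters $u$ and $v$. However, the inequality $t>qn$ is strict, and this leaves room to add them for all claims at once.

\begin{lemma}\label{lem:transfer}
Let $\mathcal I$ be an instance, $k\ge1$ and $\varepsilon>0$. There are an instance $\mathcal I'$ with candidate set $C'$ and a map $\pi\colon C'\to C$ with the following property. For every lottery $p$ over committees of size at most $k$ in $\mathcal I'$, and every claim $(c,T)$ of $\mathcal I$,
\[
\dist_q(p)\ge3+2\Pr_{W\sim p}[\pi(W)\text{ misses }(c,T)]-\varepsilon .
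\]
\end{lemma}
\begin{proof}
Choose an integer $b\ge2k/\varepsilon$. Let $C'=C\times\{1,\dots,b\}$, and let $\pi$ be the projection onto $C$. Put $e=|C'|!$ and choose an integer $s$ with $s(t-qn)\ge e$. The instance $\mathcal I'$ contains $s$ copies of each $i\in N$, who order $C'$ by applying $\succ_i$ to the first coordinate and break ties by the second. It also contains one extra voter for each of the $e$ rankings of $C'$. Its threshold $t'$ satisfies
\[
t'-1\le q(sn+e)\le st .
\]

Now fix $p$ and $(c,T)$. Since committees have at most $k$ members, some $c'\in\pi^{-1}(c)$ has $\Pr[c'\in W]\le k/b\le\varepsilon/2$. Let $B=\pi^{-1}(A(c,T))$, and let $v$ be an extra voter who ranks $c'$ first and the rest of $B$ next. Form $T'$ from $v$ and any $t'-1$ of the $st$ copies of voters in $T$.

If a copy of $i\in T$ ranks $a$ weakly above $c'$, then $\pi(a)\succeq_i c$, so $a\in B$. The voter $v$ ranks only $c'$ weakly above $c'$. Hence $A(c',T')\subseteq B$. Lemma~\ref{lem:metrics}(b), applied to $(c',T')$ with $u=v$, gives the result.
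\end{proof}

It remains to find committees that ignore no claim. For $V\subseteq N$, call a claim $(c,T)$ \emph{minimal in $V$} if $T\subseteq V$ and no claim $(c',T')$ with $T'\subseteq V$ has $A(c',T')\subsetneq A(c,T)$. Such a claim exists whenever $|V|\ge t$. Consider the following \emph{greedy procedure}.
\begin{quote}
Start with $V=N$ and $W=\emptyset$. While $|V|\ge t$, choose any claim $(w,G)$ that is minimal in $V$, add $w$ to $W$, and remove $G$ from $V$.
\end{quote}

\begin{lemma}\label{lem:greedy}
No output of the greedy procedure ignores a claim. If $q\ge\frac1{k+1}$, the procedure has at most $k$ rounds.
\end{lemma}
\begin{proof}
Each round removes $t>qn$ voters, which gives the second statement. For the first, let $(c,T)$ be any claim. Fewer than $t$ voters remain at the end, so there is a first round whose claim $(w,G)$ has $G\cap T\neq\emptyset$. At the start of that round, $T\subseteq V$. Take $i\in G\cap T$. If the output ignored $(c,T)$, then $i$ would rank all of $A(c,T)$ strictly above $w$. This would give $A(c,T)\subseteq A(w,G)\setminus\{w\}$, contradicting the minimality of $(w,G)$.
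\end{proof}

We can now settle the deterministic case.

\begin{theorem}\label{thm:det}
For every $k\ge1$ and $q\in(0,1)$,
\[
D_k(q)=\begin{cases}
\infty&\text{if }q<\frac1{k+1},\\[2pt]
5&\text{if }q\ge\frac1{k+1}\text{ and }k<\kappa(q),\\[2pt]
3&\text{if }k\ge\kappa(q).
\end{cases}
\]
In the first and third cases, $R_k(q)=D_k(q)$.
\end{theorem}
\begin{proof}
Let $q<\frac1{k+1}$, and take $k+1$ voters with distinct first choices, so that $t=1$. Every lottery over committees of size at most $k$ omits one of these first choices with positive probability. By Lemma~\ref{lem:metrics}(a), $R_k(q)=D_k(q)=\infty$.

Let $q\ge\frac1{k+1}$ and $k<\kappa(q)$. Lemma~\ref{lem:greedy} and Lemma~\ref{lem:upper} with $\beta=0$ give $D_k(q)\le5$. For the lower bound, apply Lemma~\ref{lem:transfer} to an instance $\mathcal I$ with no $q$-undominated committee of size at most $k$. For every committee $W$ of size at most $k$ in $\mathcal I'$, the committee $\pi(W)$ misses some claim by \eqref{eq:claims}. Hence $\dist_q(W)\ge5-\varepsilon$. As $\varepsilon$ is arbitrary, $D_k(q)=5$.

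Let $k\ge\kappa(q)$. A $q$-undominated committee meets every claim, and therefore ignores none. Lemma~\ref{lem:upper} with $\beta=1$ gives $D_k(q)\le3$. Lemma~\ref{lem:transfer}, applied to any instance, gives $R_k(q)\ge3$.
\end{proof}

Theorem~\ref{thm:known} turns this into explicit values.

\begin{corollary}
We have $D_k(q)=5$ for $\frac1{k+1}\le q<\frac2{k+1}$, and $D_k(q)=3$ for $\frac{4.911}{k}\le q<1$. For the median, $D_k(\frac12)=3$ for every $k\ge5$.
\end{corollary}

\paragraph{Comparison with earlier deterministic bounds.}
For $k=1$, \citet{ABE18} showed that the distortion is unbounded below the median and that Copeland's rule achieves $5$ from the median on. Their lower bound is $5$ for $\frac12\le q<\frac23$ and $3$ for larger $q$. Theorem~\ref{thm:det} gives $5$ on all of $[\frac12,1)$. For general $k$, the upper bound of $5$ can also be obtained from the arguments used to analyze the Expanding Approvals Rule \citep{AL20} in proportional clustering \citep{KKK24,KP25}, so we do not regard that bound as the new part of the theorem. The advantage of Lemma~\ref{lem:greedy} is that it allows \emph{any} minimal claim in each round.

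\medskip
We use this freedom next. The averaging step below is the folklore greedy argument for finding an independent set that dominates half of a digraph.

\begin{theorem}\label{thm:rand}
Let $k\ge 1$ and $\frac1{k+1}\le q<1$.
\begin{enumerate}
\item[(a)] Every instance has a lottery $p$ over committees of size at most $k$ such that $\dist_q(p)\le4$, and $\dist_q(W)\le5$ for every $W$ in its support.
\item[(b)] If $q=\frac1{k+1}$, then $R_k(q)=4$.
\item[(c)] $R_k(q)=3$ if and only if $k\ge\kappa(q)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemmas~\ref{lem:upper} and~\ref{lem:greedy}, it suffices to find a lottery over outputs of the greedy procedure that meets each claim with probability at least $\frac12$. There are finitely many claims and outputs. By the minimax theorem, it is enough to show that for every distribution $\mu$ over claims, some output meets claims of total weight at least $\frac12$.

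For each claim $x$ there is a claim $x'$, minimal in $N$, with $A(x')\subseteq A(x)$. A committee that meets $x'$ also meets $x$. By moving the weight of each $x$ to $x'$, we may assume that all claims in the support of $\mu$ are minimal in $N$. Such a claim is minimal in every $V$ that contains its voters.

Write $x=(c_x,T_x)$. Put $x\sim y$ if $T_x\cap T_y\ne\emptyset$, and $x\to y$ if in addition $c_x\in A(y)$. If $x\sim y$, a common voter $i$ has $c_x\succeq_i c_y$ or $c_y\succeq_i c_x$. Thus $x\sim y$ implies $x\to y$ or $y\to x$, also when $x=y$.

Consider a round of the procedure, and let $X$ be the set of claims in the support of $\mu$ whose voters all still lie in $V$. If $X$ is empty, choose any minimal claim. Otherwise, the previous observation gives
\[
\sum_{x\in X}\mu(x)\,\mu(\{y\in X\mid x\to y\})\ \ge\ \frac12\sum_{x\in X}\mu(x)\,\mu(\{y\in X\mid x\sim y\}).
\]
Hence some $x\in X$ satisfies $\mu(\{y\in X\mid x\to y\})\ge\frac12\mu(\{y\in X\mid x\sim y\})$. We choose this claim, which is allowed since it is minimal in $V$. The claims that now leave $X$ are exactly those with $x\sim y$, and the new member $c_x$ meets at least half of their weight. Every claim in the support of $\mu$ leaves $X$ in exactly one round. Summing over the rounds, the output meets weight at least $\frac12$.

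(b) Let $s\ge2$. The candidates are $z_1,\dots,z_{k-1}$ and the residues modulo $2s-1$. For each $z_j$ there are $s$ voters who rank it first. For each residue $i$ there is one voter, also called $i$, who ranks
\[
i\succ i+1\succ\dots\succ i+2s-2
\]
above all $z_j$. Then $n=(k+1)s-1$ and $t=s$.

Let $p$ have finite distortion. By Lemma~\ref{lem:metrics}(a), every committee in its support contains all $z_j$, and so contains at most one residue. For a residue $c$, let $T_c$ consist of the voters $c-s+1,\dots,c$. Then $A(c,T_c)$ consists of the candidates $c-s+1,\dots,c$. Voter $c$ ranks candidate $c$ first, and voter $c-s+1$ ranks $A(c,T_c)$ above all other candidates, so Lemma~\ref{lem:metrics}(b) applies with $B=A(c,T_c)$. Each residue lies in $s$ of these sets. Averaging the resulting bounds over $c$ gives
\[
\dist_q(p)\ge5-\frac2{2s-1}-\frac{2s}{2s-1}=4-\frac3{2s-1}.
\]
Letting $s$ grow and using (a), we get $R_k(q)=4$.

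(c) One direction is part of Theorem~\ref{thm:det}. For the other, let $k<\kappa(q)$, and take an instance $\mathcal I$ with no $q$-undominated committee of size at most $k$. Let $K$ be the number of its committees of size at most $k$, and apply Lemma~\ref{lem:transfer}. For every lottery in $\mathcal I'$, some value of $\pi(W)$ has probability at least $1/K$, and this committee misses a claim. Since $K$ does not depend on $\varepsilon$, we get $R_k(q)\ge3+2/K>3$.
\end{proof}

We now turn to single-winner lotteries with small support. Here an undominated support is not enough by itself, because the lottery pays for every candidate it may draw, and one bad member can make the distortion unbounded. We avoid this by selecting from
\[
S\coloneqq\{c\in C\mid (c,T)\text{ is minimal in $N$ for some }T\}.
\]

\begin{lemma}\label{lem:shortlist}
Let $q\ge\frac12$, and let $p$ be a lottery over single candidates in $S$. If $p$ meets every claim $(c,T)$ with $c\in S$ with probability at least $\beta$, then $\dist_q(p)\le5-2\beta$.
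\end{lemma}
\begin{proof}
For $q\ge\frac12$ the greedy procedure has one round, so every candidate in $S$ is a possible output. By Lemma~\ref{lem:greedy}, none of them ignores a claim. For an arbitrary claim $(c,T)$, choose a claim $(c',T')$, minimal in $N$, with $A(c',T')\subseteq A(c,T)$. Then $c'\in S$, so $p$ meets $(c',T')$, and hence $(c,T)$, with probability at least $\beta$. Now apply Lemma~\ref{lem:upper}.
\end{proof}

\begin{theorem}\label{thm:support}
Let $\frac12\le q<1$. Then $L_k(q)=5$ for $1\le k<\kappa(q)$, and $L_k(q)=5-\frac2k$ for $k=\kappa(q)$.
\end{theorem}
\begin{proof}
Write $\kappa=\kappa(q)$. Lemma~\ref{lem:shortlist} with $\beta=0$ gives $L_k(q)\le5$ for all $k$. The instance obtained by restricting all rankings to $S$ has a $q$-undominated committee $W\subseteq S$ with $|W|\le\kappa$. This committee meets every claim $(c,T)$ with $c\in S$. The uniform lottery on $W$ therefore satisfies Lemma~\ref{lem:shortlist} with $\beta=1/\kappa$, so $L_\kappa(q)\le5-2/\kappa$.

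For the lower bounds, recall that $\kappa\ge2$. Apply Lemma~\ref{lem:transfer} to an instance with no $q$-undominated committee of size at most $\kappa-1$, and let $p$ be a lottery on at most $k$ candidates of $\mathcal I'$. Let $U$ consist of its $\kappa-1$ most likely candidates, or of its whole support if that is smaller. Then $\pi(U)$ misses some claim, so
\[
\dist_q(p)\ge3+2p(U)-\varepsilon .
\]
If $k<\kappa$, then $p(U)=1$. If $k=\kappa$, then $p(U)\ge1-1/\kappa$. Letting $\varepsilon$ tend to $0$ gives both bounds.
\end{proof}

For example, $L_2(q)=4$ for all $\frac34\le q<1$, while $L_2(\frac12)=5$ and $L_5(\frac12)\le\frac{23}5$. The median thus behaves differently from the sum, where a constant support \citep{CGRW26}, and in fact a support of size two \citep{SS26}, beats the deterministic bound. For larger supports, undominated committees bring us close to the bound of \citet{AP17}. The rule we use is a random dictatorship on a shortlist, an idea that \citet{CRWW24} applied to the sum.

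\begin{theorem}\label{thm:large}
For every $k\ge1$, we have $4<L_k(\frac12)\le4+\frac{9.822}{k}$.
\end{theorem}
\begin{proof}
For the upper bound, put $\alpha=4.911/k$. Since $L_k(\frac12)\le5$, we may assume $\alpha<\frac12$. By Theorem~\ref{thm:known}, the instance restricted to $S$ has an $\alpha$-undominated committee $W$ of size at most $k$. Draw a uniformly random voter and select her favorite member of $W$. For a claim $(c,T)$ with $c\in S$, at most $\alpha n$ voters of $T$ prefer $c$ to all of $W$. Every other voter of $T$ selects a member of $A(c,T)$. So Lemma~\ref{lem:shortlist} applies with $\beta=\frac12-\alpha$ and gives distortion at most $4+2\alpha$.

For the lower bound, let $g=2k+1$, and index both the voters and the candidates by $\mathbb Z_g\times\mathbb Z_{g+2}$. Voter $(i,x)$ ranks the candidates $(j,y)$ in increasing lexicographic order of
\[
\bigl((j-i)\bmod g,\ (y-x)\bmod(g+2)\bigr).
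\]
We call the candidates with first coordinate $j$ \emph{block $j$}. Fix $(j,y)$. The voters $(i,x)$ with $i\in\{j-k,\dots,j\}$ and $x\ne y$ prefer $(j,y-1)$ to $(j,y)$ and to all of blocks $j+1,\dots,j+k$. There are $(g+1)^2/2>g(g+2)/2=n/2$ such voters. Hence there is a claim $x_{j,y}$ that is missed by $(j,y)$ and by every candidate in these $k$ blocks.

Consider a lottery on at most $k$ candidates, and let $\sigma_j$ be the total probability of blocks $j+1,\dots,j+k$. Some but not all blocks have probability zero. Since $k$ and $g$ are coprime, there is a block $j$ of probability zero such that block $j+k$ contains a candidate $(j+k,y)$ of positive probability. Then $\sigma_j+\sigma_{j+k}=1$. The lottery misses $x_{j,y}$ with probability at least $\sigma_j$, and it misses $x_{j+k,y}$ with probability greater than $\sigma_{j+k}$. So it misses one of them with probability greater than $\frac12$.

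The lotteries on at most $k$ candidates form a compact set, on which the largest probability of missing a claim is continuous. This probability is therefore always at least $\frac12+\delta$ for some $\delta>0$. Projecting a lottery by $\pi$ does not increase its support size, so Lemma~\ref{lem:transfer} gives $L_k(\frac12)\ge4+2\delta$.
\end{proof}

Setting $q=\frac12$ in Theorems~\ref{thm:det}, \ref{thm:rand} and~\ref{thm:support} gives three reformulations of the existence problem for Condorcet winning sets.

\begin{corollary}
For every $k\ge1$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every instance has a Condorcet winning set of size at most $k$.
\item[(ii)] Deterministic committees of size at most $k$ beat median distortion $5$, that is, $D_k(\frac12)<5$.
\item[(iii)] Randomized committees of size at most $k$ achieve median distortion $3$, that is, $R_k(\frac12)=3$.
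\item[(iv)] Lotteries on at most $k$ candidates beat median distortion $5$, that is, $L_k(\frac12)<5$.
\end{enumerate}
\end{corollary}

We have not determined $R_k(q)$ when $q>\frac1{k+1}$ and $k<\kappa(q)$, where we only show $3<R_k(q)\le4$, nor $L_k(q)$ for $k>\kappa(q)$. We also leave open whether the optimal bi-criteria distortion for the sum is determined by $\kappa$.

\end{document}
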